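# Data-driven covariate adjustment that is monotone in every outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

In the unadjusted analysis of a randomized trial, a better outcome for a treated patient never lowers the estimated effect. Automated covariate adjustment gives up this property, because one outcome can change the selected model.

We show that the loss is avoidable. Given a bounded, symmetric class of prediction functions, we adjust by the difference between the optimal values of two tilted least squares problems. Under simple or complete randomization, the estimator is exactly unbiased and sample bounded. In every data set, each outcome has the same influence as in the difference in means, up to a chosen factor $1\pm\varepsilon$. For bounded outcomes and a convex class of vanishing Rademacher complexity, the estimator attains the smallest asymptotic variance in the class, even under misspecification. This complexity condition is necessary for any estimator to be uniformly efficient over the class, so monotonicity then has no first-order cost.

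In contrast, a monotone procedure that makes polynomially many calls to a black-box learner gains nothing in the worst case, once the learner needs many more than $\sqrt n\log n$ of the $n$ patients. Our estimator also gives a randomization test with finite-sample validity for the hypothesis that no patient benefits.

## 1 Introduction

Adjustment for baseline covariates can substantially improve the precision of a randomized trial (Tsiatis et al., 2008), but a good outcome model is hard to specify in advance. Van Lancker, Díaz and Vansteelandt (2024) argue for pre-specifying a model-building algorithm instead. They establish valid large-sample inference for convergent predictions, using either cross-fitting or an ultra-sparsity condition, which limits the model to fewer than about $\sqrt n$ terms.

Their Table 1 records what is given up in finite samples. The difference in means is exactly unbiased, and its arm-specific estimates lie within the range of the observed outcomes. Each adjusted estimator in that table keeps only one of these two properties.

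A more basic property is lost as well. Suppose an adjudication committee reclassifies one treated patient from failure to success. The direct effect on the estimate is of order $1/n$. If the correction also changes which prognostic covariate is selected, the estimate can jump by order $1/\sqrt n$ in either direction. Good news about the treatment can then remove a significant result. For the same reason, imputing the worst outcomes for treated patients lost to follow-up need not give the worst-case estimate.

We call an estimator *monotone* if it is nondecreasing in every treated outcome and nonincreasing in every control outcome, in every data set. This appears to conflict with automation, whose purpose is to let the outcomes choose the adjustment. We determine when the two can be reconciled.

**Our Contributions.**

1. For every bounded, symmetric class of prediction functions, we construct an estimator that is monotone, exactly unbiased and sample bounded. The influence of each outcome is within a factor $1\pm\varepsilon$ of its unadjusted influence (Theorem 3.1).
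2. For bounded outcomes and a convex or correctly specified class of vanishing Rademacher complexity, the estimator is asymptotically equivalent to the best adjustment in the class (Theorem 3.2). With $s$ terms out of $p$, the complexity condition holds when $s\log(ep/s)=o(n)$.
3. For bounded outcomes and bounded, symmetric, convex classes, our estimator is uniformly efficient whenever any estimator is (Theorem 3.3).
4. No monotone wrapper around a black-box learner can do the same with polynomially many fits. Up to a logarithm, such wrappers are confined in the worst case to learners that need at most $\sqrt n$ patients, which is the ultra-sparsity scale (Theorem 4.1).
5. The associated randomization test has finite-sample validity when no patient benefits. Under 1:1 randomization and the conditions of item 2 with a convex class, it is also asymptotically valid for the average effect and has the local power of the best adjustment (Theorem 5.1).

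**Organization of the Paper.** Section 2 covers related work and notation. Section 3 introduces the estimator, and Section 4 shows why two existing strategies cannot replace it. Section 5 treats testing and Section 6 discusses limitations. The theorems are proved in Appendix A.

## 2 Background

### 2.1 Relation to Prior Literature

Exact unbiasedness through sample splitting is well established (Aronow and Middleton, 2013; Wager et al., 2016; Van Lancker et al., 2024). We split within arms, as in Wager et al. (2016) and Lu et al. (2025). Linear adjustment (Lin, 2013) has been extended to $p=o(n)$ covariates without a correct model; see Gu, Liu and Ma (2025). These results do not provide monotonicity. Even least squares with fixed covariates can give outcomes negative weights (Chattopadhyay and Zubizarreta, 2023).

Sample boundedness was emphasized by Robins et al. (2007) and is a feature of targeted maximum likelihood estimation (TMLE; Gruber and van der Laan, 2010). It does not imply monotonicity. Nonnegative balancing weights do give monotone estimators of means (Hainmueller, 2012; Lou et al., 2026). However, weights computed without the outcomes cannot find the prognostic covariates among many candidates (Section 4.1). We know of no earlier estimator that is both monotone and efficient over sparse high-dimensional classes.

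Monotone statistics are called *effect increasing* by Rosenbaum (2002). Caughey et al. (2023) showed that they give valid randomization tests of one-sided hypotheses about individual effects. Theorem 5.1(a) applies their result to our estimator.

Several of our tools are borrowed. Finite differences of optimal values are used in decision-focused learning (Ito et al., 2018). In particular, Gupta and Huang (2024) use central differences to turn a discontinuous loss into a Lipschitz one. Their step size tends to zero to control approximation error. Ours is large and may diverge, and randomization removes the resulting bias. Our fitting criterion is the variance of the estimator, following Rubin and van der Laan (2008). Our variance bound uses the Efron–Stein inequality as Boucheron and Massart (2011) do. Theorem 4.1 is related in spirit to query lower bounds for private evaluation of black-box functions (Linder et al., 2025).

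### 2.2 Notation and Estimand

Patient $i=1,\dots,n$ has covariates $X_i$, potential outcomes $Y_i(1),Y_i(0)$, assignment $Z_i\in\{0,1\}$ and observed outcome $Y_i=Y_i(Z_i)$. Given the arm sizes $n_1,n_0\ge2$, all assignments are equally likely. This covers simple and complete randomization. We condition on the arm sizes except in Section 5.

When patients are sampled from a population, the estimands are $\mu_z=E\{Y(z)\}$ and $\theta=\mu_1-\mu_0$. We write $\eta_z(x)=E\{Y(z)\mid X=x\}$, use $E_z$ and $\mathrm{Var}_z$ for moments in arm $z$, and denote the arm means by $\bar Y_z$. The population and the covariate space may depend on $n$.

The analyst pre-specifies a class $\mathcal H$ of functions with $|h|\le1$ and $\mathcal H=-\mathcal H$. An optional penalty satisfies $\mathrm{pen}(h)=\mathrm{pen}(-h)\ge0$. Any bounded class can be brought into this form by rescaling and adding negatives. Its Rademacher complexity is

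$$
\mathfrak R_n=\sup_{x_1,\dots,x_n}E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(x_i),
$$

where the $\sigma_i$ are independent uniform signs.

### 2.3 Regular Covariate-Adjusted Estimation

Let $G(h)$ be the mean of $h(X_i)$ among treated patients minus its mean among controls. For a fixed $h$, the estimator $\bar Y_1-\bar Y_0-G(h)$ is unbiased, with variance

$$
v_n(h)=\frac{\mathrm{Var}_1\{Y-h(X)\}}{n_1}+\frac{\mathrm{Var}_0\{Y-h(X)\}}{n_0}.
$$

The augmented inverse probability weighted (AIPW) estimator with predictions $h_1,h_0$ and propensity $n_1/n$ has this form, with $h=(n_0h_1+n_1h_0)/n$. Taking $h_z=\eta_z$ gives the semiparametric efficiency bound

$$
v_n^{\mathrm{eff}}=\sum_z\frac{E\,\mathrm{Var}\{Y(z)\mid X\}}{n_z}+\frac{\mathrm{Var}\{\eta_1(X)-\eta_0(X)\}}{n}.
$$

Automated methods substitute a fitted function for $h$. The minimizer of a fitting criterion can jump when one outcome changes, but the minimum value moves only slightly. We therefore build the adjustment from minimum values alone.

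## 3 Data-Adaptive Estimation via Secants

Choose $\varepsilon\in(0,1]$ and put $t=6/\varepsilon$. For $\lambda\in[0,1]$, write $\lambda_1=\lambda$ and $\lambda_0=1-\lambda$.

**Step 1: Splitting.** Divide arm $z$ at random into cells $I_{z1}$ and $I_{z2}$ of sizes $n_{z1}=\lceil n_z/2\rceil$ and $n_{z2}=\lfloor n_z/2\rfloor$. Fold $k$ is $I_{1k}\cup I_{0k}$. Let $G_k(h)$ be $G(h)$ computed in fold $k$. Let $S_{zk}(h)$ be the empirical variance of $Y_i-h(X_i)$ in $I_{zk}$, with divisor $n_{zk}$.

**Step 2: Tilted fitting.** For $k=1,2$ and $\gamma=\pm t$, compute

$$
M_k(\gamma)=\min_{h\in\mathcal H}\Big\{\frac12\sum_z\lambda_zS_{z,3-k}(h)+\mathrm{pen}(h)+\gamma\,G_k(h)\Big\}.
$$

**Step 3: Differencing.** Put

$$
D_k=\frac{M_k(t)-M_k(-t)}{2t}.
$$

Let $\bar D_k$ be the average of $D_k$ over all permutations of the treatment labels within fold $k$.

**Step 4: Averaging.** Put $C^\lambda=\frac12\sum_k(D_k-\bar D_k)$.

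The *secant estimators* are

$$
\hat\theta=\bar Y_1-\bar Y_0-C^{n_0/n},\qquad
\hat\mu_1=\bar Y_1-\frac{n_0}{n}C^{1},\qquad
\hat\mu_0=\bar Y_0+\frac{n_1}{n}C^{0}.
$$

The estimator $\hat\theta$ is tuned to the contrast and need not equal $\hat\mu_1-\hat\mu_0$.

To see the connection with cross-fitting, let $\hat h_k$ attain $M_k(0)$. This is the ordinary fit on the other fold. The function $M_k$ is concave, and $G_k(\hat h_k)$ is the slope of a tangent at zero. Cross-fitting adjusts by this slope, whereas we use the slope of a long secant.

If $n_1=n_0$, exchanging the labels reverses the sign of $D_k$. Then $\bar D_k=0$, and $\hat\theta$ requires four optimizations. Otherwise $\bar D_k$ may be replaced by an average over $J$ random permutations. Theorem 3.1 then holds unchanged, and the limits in Theorem 3.2 hold if $J\to\infty$.

### 3.1 Inference and Theoretical Properties

The first result places no condition on the outcomes or on the complexity of the class.

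**Theorem 3.1 (Finite-sample properties).** *Let the class and penalty be as in Section 2.2 (Assumption 1 in Appendix A.1).*

*(a) In every data set, raising one outcome in arm $z$ by $\delta>0$ increases each of $\hat\mu_z$ and $(2z-1)\hat\theta$ by an amount in*

$$
\big[(1-\varepsilon)\,\delta/n_z,\ (1+\varepsilon)\,\delta/n_z\big],
$$

*and leaves $\hat\mu_{1-z}$ unchanged. In particular, $\hat\theta$ is monotone.*

*(b) Each $\hat\mu_z$ lies between the smallest and largest outcome in arm $z$. The estimate $\hat\theta$ lies between the smallest and largest difference of a treated and a control outcome.*

*(c) Given all covariates and potential outcomes, $\hat\mu_z$ has mean $n^{-1}\sum_iY_i(z)$ and $\hat\theta$ has mean $n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$.*

Thus $j$ misclassified binary outcomes in arm $z$ move the estimate by at most $(1+\varepsilon)j/n_z$. If bounded outcomes are missing, the two extreme imputations give the exact range of possible estimates.

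The tilted fits exploit the chance imbalance in fold $k$, so one might expect a long secant to be noisy. The next theorem shows that the extra noise is negligible. Define

$$
\hat v=\frac12\sum_{k}\sum_z\frac{S_{zk}(\hat h_k)}{n_z}.
$$

**Theorem 3.2 (Equivalence to the best adjustment in the class).** *In addition to Assumption 1, suppose patients are i.i.d., $|Y(z)|\le1$ and $n_1,n_0\ge\kappa n$ for a fixed $\kappa>0$ (Assumption 2). Suppose $\mathcal H$ is convex, or contains $\lambda_1\eta_1+\lambda_0\eta_0$ up to an additive constant. Let $h^\lambda$ minimize $\sum_z\lambda_z\mathrm{Var}_z\{Y-h(X)\}$ over $\mathcal H$. Then*

$$
n\,E\{C^\lambda-G(h^\lambda)\}^2\le K r_n,\qquad r_n=\frac{\mathfrak R_n+n^{-1/2}}{\varepsilon}+\mathrm{pen}(h^\lambda),\tag{1}
$$

*where $K$ depends only on $\kappa$.*

*Take $\lambda=n_0/n$ and $v_n=\min_{h\in\mathcal H}v_n(h)$. Along any sequence with $r_n\to0$ and $nv_n$ bounded away from zero,*

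$$
\frac{\mathrm{Var}(\hat\theta)}{v_n}\to1,\qquad \frac{\hat v}{v_n}\xrightarrow{p}1,\qquad \frac{\hat\theta-\theta}{\sqrt{\hat v}}\xrightarrow{d}N(0,1).
$$

For a convex class and no penalty, $r_n$ does not depend on the population. The condition $r_n\to0$ can therefore be checked at the design stage. Such a class contains zero, so $v_n$ never exceeds the unadjusted variance.

Two examples follow from standard complexity bounds.

- **Lasso-type classes.** Take all $h=\sum_{j\le p}\beta_j\phi_j$ with $\|\beta\|_1\le A$ and $|h|\le1$, where $|\phi_j|\le1$. Then $\mathfrak R_n\le A\{2\log(2p)/n\}^{1/2}$, and Step 2 is a convex program.
- **Sparse logistic models.** Take logistic models with at most $s$ of $p$ terms, rescaled to $[-1,1]$. Their VC-subgraph dimension is $O\{s\log(ep/s)\}$, so $\mathfrak R_n\to0$ when $s\log(ep/s)=o(n)$. Their convex hull has the same complexity and needs no correct specification.

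**Efficiency considerations.** For convex classes, the complexity condition cannot be weakened, even by abandoning every property in Theorem 3.1. Let $\mathcal P_n$ contain the populations with $|Y(z)|\le1$ and $\eta_1,\eta_0\in\mathcal H_n$. Call estimators $T_n$ *efficient over $\mathcal H_n$* if

$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}n\big\{E(T_n-\theta)^2-v_n^{\mathrm{eff}}\big\}\le0 .
$$

**Theorem 3.3 (Monotonicity has no first-order cost).** *Let $\mathcal H_n$ be convex classes, and let Assumptions 1 and 2 hold. The following are equivalent.*

*(i) Some sequence of estimators is efficient over $\mathcal H_n$.*

*(ii) $\mathfrak R_n\to0$.*

*(iii) For some $\varepsilon_n\to0$, the unpenalized secant estimator is efficient over $\mathcal H_n$.*

**Table 1.** Properties guaranteed by each method. The last column asks whether the method can be efficient for sparse models with $p\gg n$, under its own conditions.

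| Method | Exactly unbiased | Sample bounded | Monotone | Adapts to sparsity |
|---|---|---|---|---|
| Difference in means | yes | yes | yes | no |
| Nonnegative outcome-blind weights | not in general | yes | yes | no |
| Post-selection logistic standardization or TMLE, binary outcome | no | yes | no | yes |
| Cross-fitted AIPW, known propensity | yes | no | no | yes |
| Secant estimator | yes | yes | yes | yes |

## 4 Limits of Existing Strategies

### 4.1 Weights that ignore the outcomes

Consider $T=\sum_iw_iY_i$, where $w$ depends only on covariates and assignments, and sums to $1$ among treated patients and to $-1$ among controls. This includes normalized weights from any estimated propensity score model chosen without the outcomes. The following calculation is in the spirit of Robins and Ritov (1997).

Let $X$ consist of $p=n^3$ independent uniform signs, and let $\mathbf X$ be the $n\times p$ covariate matrix. Under population $j$, both potential outcomes equal the $j$th covariate, so $\theta=0$ and $v_n^{\mathrm{eff}}=0$. The mean squared error of $T$, averaged over $j$, is $E\{w^\top(\mathbf X\mathbf X^\top/p)w\}$.

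We have $E\|\mathbf X\mathbf X^\top/p-I\|_F^2\le1/n$ and $\|w\|^2\ge1/n_1+1/n_0$. The average is therefore at least $\{1-o(1)\}(1/n_1+1/n_0)$, which is asymptotically the unadjusted variance.

### 4.2 Wrappers around a black-box learner

A *learner* maps a list of pairs $(x,y)$ to a prediction function. A *wrapper with $Q$ calls* is a possibly randomized algorithm that sees the trial data, runs the learner at most $Q\ge1$ times and reports an estimate. It sees each returned function in full. It may choose its training lists adaptively, and may alter or invent records. Cross-fitted AIPW, TMLE, bagging and stacking are all wrappers.

A wrapper is monotone if its output is monotone for every learner and every random seed.

**Theorem 4.1 (A square-root barrier for black-box learners).** *Let $n_1,n_0\ge\kappa n$. Let $m\le\min(n_1,n_0)$ and $Q$ depend on $n$, with*

$$
\log(2Q)=o(m/\sqrt n).
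$$

*There are families $\mathcal M_n$ of pairs, each consisting of a population with binary outcomes and a learner, such that the following hold uniformly over $\mathcal M_n$.*

*(a) Trained on a random sample of between $m$ and $n$ patients from either arm, the learner returns that arm's true regression function with probability tending to one.*

*(b) The efficiency bound is $\{1+o(1)\}/(4n)$, and the unadjusted variance is $\{1+o(1)\}/(4n_1)$.*

*Nevertheless, every monotone wrapper $T$ with $Q$ calls satisfies*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal M_n}\ 4n_1E(T-\theta)^2\ge1 .
$$

With polynomially many calls, the theorem applies once $m/(\sqrt n\log n)\to\infty$. A monotone wrapper then gains nothing in the worst case, although the learner predicts perfectly. The secant estimator avoids this barrier because it has access to the fitting criterion.

The threshold is sharp up to the logarithm, by subsampling and aggregation (Nissim et al., 2007). Suppose outcomes are binary and a bounded learner trained on $m=o(\sqrt n)$ patients from arm $z$ converges in mean square to $h_z$. Cut $I_{z,3-k}$ into blocks of size $m$, discarding any remainder, and train on each block. Truncate each resulting $G_k(\hat h)$ at $\pm1/(6m)$, and average over blocks to obtain $A_{zk}$. Then adjust by $\frac12\sum_{z,k}\lambda_zA_{zk}$, with $\lambda=n_0/n$.

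For large $n$, each cell has at least $n_z/(6m)$ blocks. One outcome therefore moves the adjustment by at most $1/n_z$, which gives monotonicity. Also $A_{zk}=G_k(h_z)+o_p(n^{-1/2})$, because $E\{G_k(\hat h-h_z)^2\}=o(1/n)$ and the truncation level is much larger than $n^{-1/2}$.

## 5 Testing Whether Any Patient Benefits

Van Lancker et al. (2024, Section 4.2) test the strong null hypothesis using predictions fitted without the treatment labels. A rejection by that test need not indicate the direction of the effect.

For example, let $X$ be continuous. Let a fraction $n^{-1/4}$ of the population have $(Y(1),Y(0))=(-3,-1)$, and let the rest have $Y(1)=Y(0)=\pm1$ with equal probability. Use the blinded rule that predicts zero, except that it fits outcomes below $-2$ exactly. Its predictions converge to zero in mean square. The difference in mean residuals is $n^{-1/4}+O_p(n^{-1/2})$, so the test favors treatment with probability tending to one, although nobody benefits.

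Monotonicity rules this out. Consider simple randomization, and let $W$ collect the assignments and the split. Write $T(W,Y)$ for $\hat\theta$, with $T=0$ if an arm has fewer than two patients. For an independent copy $W'$ of $W$, define

$$
\hat p=P\{T(W',Y)\ge T(W,Y)\mid\text{data}\}.
$$

**Theorem 5.1 (A one-sided test).** *Let Assumption 1 hold and let $0<\alpha<1/2$.*

*(a) If $Y_i(1)\le Y_i(0)$ for all $i$, then $P(\hat p\le\alpha)\le\alpha$ at every sample size.*

*(b) Suppose randomization is 1:1, patients are i.i.d. with $|Y(z)|\le1$, $\mathcal H$ is convex, there is no penalty and $r_n\to0$. Suppose $\sigma^2=\min_{h\in\mathcal H}2\sum_z\mathrm{Var}_z\{Y-h(X)\}$ is bounded away from zero. Then*

$$
\hat p=1-\Phi\big(\sqrt n\,\hat\theta/\sqrt{\sigma^2+\theta^2}\big)+o_p(1).
$$

*Hence $\limsup P(\hat p\le\alpha)\le\alpha$ if $\theta\le0$. If $\sqrt n\,\theta/\sigma\to b\in\mathbb R$, the power tends to $\Phi\{b-\Phi^{-1}(1-\alpha)\}$, as for the best adjustment in the class.*

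## 6 Discussion

A trial analysis can learn its adjustment from the outcomes while keeping the unbiasedness, boundedness and monotonicity of the difference in means. For bounded outcomes and bounded, symmetric, convex classes, it can do so efficiently whenever uniform efficiency is possible at all. Because only optimal values are used, the estimate does not depend on the optimization algorithm or on how ties between models are broken. Averaging over several splits preserves Theorem 3.1 and bound (1).

The results have limitations. Step 2 requires global minima, so greedy stepwise selection is not covered, and optimizing over sparse models or their convex hull can be expensive. The efficiency statements are first order, and we have not studied small-sample variance by simulation. Monotonicity concerns the estimate; we do not claim it for the Wald statistic or for $\hat p$.

Finally, the construction splits the sample. It therefore does not settle the conjecture of Van Lancker et al. (2024) that their unsplit estimator remains valid beyond ultra-sparsity.

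## Appendix A: Theoretical derivations

### A.1 Assumptions

**Assumption 1 (Working class).** The class $\mathcal H$ is nonempty, $|h|\le1$ for all $h\in\mathcal H$, and $\mathcal H=-\mathcal H$. The penalty is finite, nonnegative and even. So that minima exist and can be chosen measurably, we take $\mathcal H$ to be indexed by a compact metric space. Each $h(x)$ is continuous in the index and measurable in $x$, and the penalty is lower semicontinuous.

**Assumption 2 (Sampling).** The triples $(X_i,Y_i(1),Y_i(0))$ are i.i.d. and independent of the assignments, $|Y_i(z)|\le1$, and $n_1,n_0\ge\kappa n$ for a fixed $\kappa>0$.

We use the following published results.

**Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $N$ be a square-integrable function of independent variables. Let $N^{(i)}$ be its value when the $i$th is replaced by an independent copy. Then $\mathrm{Var}(N)\le\sum_iE(N^{(i)}-N)_+^2$.

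**Symmetrization and contraction** (Boucheron et al., 2013, Chapter 11). Let $\mathbb P_m$ be the empirical law of $m$ i.i.d. observations $O_i=(X_i,Y_i)$. If each $\psi(o,\cdot)$ is $L$-Lipschitz and vanishes at zero, then

$$
E\sup_{g}|(\mathbb P_m-P)\psi(O,g(X))|\le4L\,E\sup_g\Big|\frac1m\sum_i\sigma_ig(X_i)\Big|.
$$

**Elton's theorem** (Elton, 1983; Mendelson and Vershynin, 2003). For every $\delta>0$ there is $c>0$ with the following property. Suppose $y_1,\dots,y_n$ lie in the unit ball of a real Banach space and $E\|\sum_i\sigma_iy_i\|\ge\delta n$. Then some index set $J$ with $|J|\ge cn$ satisfies $\|\sum_{J}a_iy_i\|\ge c\sum_J|a_i|$ for all real $a_i$.

**Van Trees inequality** (Gill and Levit, 1995). Consider a regular one-parameter model with Fisher information at most $I$. Take a smooth prior that vanishes at the ends of its support and has information $I_0$. Then every estimator has Bayes mean squared error at least $1/(I+I_0)$.

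**Local asymptotic minimax theorem** (van der Vaart, 1998, Theorem 8.11). Let $T$ be a possibly randomized estimator based on $\nu$ i.i.d. Bernoulli variables with mean $q=1/2+b/\sqrt\nu$. For $A>0$ and $\zeta\sim N(0,1/4)$,

$$
\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_{\nu\to\infty}\ \max_{b\in F}E_b\min\{\nu(T-q)^2,A\}\ge E\min(\zeta^2,A).
$$

### A.2 Theorem 3.1: Finite-sample properties

*(a)* Let the changed outcome belong to $I_{zl}$, and put $k=3-l$. Of the terms in $C^\lambda$, only $D_k$ and $\bar D_k$ depend on it. Let $\tilde h_i$ be $h(X_i)$ minus its mean over $I_{zl}$, so that $|\tilde h_i|\le2$. Then

$$
\frac12S_{zl}(h)=\frac12S_{zl}(0)-\frac1{n_{zl}}\sum_{i\in I_{zl}}Y_i\tilde h_i+\frac1{2n_{zl}}\sum_{i\in I_{zl}}\tilde h_i^2 .
$$

The first term depends on neither $h$ nor $\gamma$, so it cancels in $D_k$. With that term removed, the objective in Step 2 changes by at most

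$$
2\lambda_z\delta/n_{zl}\le6\lambda_z\delta/n_z ,
$$

uniformly in $h$ and $\gamma$. The same bound holds for its minimum.

Hence $D_k$ changes by at most $6\lambda_z\delta/(tn_z)=\varepsilon\lambda_z\delta/n_z$. This holds for every labelling of fold $k$, and so also for $\bar D_k$. Therefore $C^\lambda$ changes by at most $\varepsilon\lambda_z\delta/n_z$. Since $\bar Y_z$ increases by $\delta/n_z$, part (a) follows.

*(b)* Suppose outcomes are constant within each arm that has $\lambda_z>0$. The first two terms of the objective are then even in $h$, and $G_k$ is odd. Substituting $-h$ for $h$ gives $M_k(t)=M_k(-t)$ for every labelling, so $C^\lambda=0$.

By (a), replacing all outcomes in arm $z$ by their maximum cannot lower $\hat\mu_z$, and we have just shown that the result equals that maximum. The minimum is handled in the same way. For $\hat\theta$, move the two arms to opposite extremes.

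*(c)* Condition also on fold membership and on the labels in fold $3-k$. The labels in fold $k$ are then uniformly permuted, and $D_k$ does not use the outcomes in fold $k$. Its conditional mean is therefore $\bar D_k$, so $C^\lambda$ has mean zero. Finally, $\bar Y_z$ has mean $n^{-1}\sum_iY_i(z)$. ∎

### A.3 Theorem 3.2: Equivalence to the best adjustment

Condition on the four cells, so that the observations are independent. Let $\mathbb P_{zk}$ denote the average over $I_{zk}$, and let $P$ denote expectation over a new covariate vector. The constant $K$ may change from line to line. Fix $k$, and write $l=3-k$ and $h^*=h^\lambda$.

**Centering the objective.** Put $a_z^*=E_z\{Y-h^*(X)\}$ and $e_z=Y-a_z^*-h^*(X)$. For $h\in\mathcal H$ and $a=(a_1,a_0)\in[-2,2]^2$, define

$$
g_z=a_z+h-a_z^*-h^*,\qquad u=h-h^*-P(h-h^*),\qquad \ell_z=\tfrac12\{(e_z-g_z)^2-e_z^2\}.
$$

Both $|e_z|$ and $|e_z-g_z|$ are at most 4, so $|\ell_z|\le4|g_z|$. Put $d^2=\sum_z\lambda_zPg_z^2$. Since $u=g_z-Pg_z$, we have $Pu^2\le d^2$.

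Now $S_{zl}(h)$ is the minimum of $\mathbb P_{zl}(Y-a_z-h)^2$ over $a_z\in[-2,2]$, and $G_k$ vanishes on constants. Up to a term free of $\gamma$, therefore, $M_k(\gamma)$ equals $\gamma G_k(h^*)+N(\gamma)$, where

$$
N(\gamma)=\min_{a,h}\Big\{\sum_z\lambda_z\mathbb P_{zl}\ell_z+\mathrm{pen}(h)-\mathrm{pen}(h^*)+\gamma G_k(u)\Big\}.
$$

It follows that

$$
R_k:=D_k-G_k(h^*)=\frac{N(t)-N(-t)}{2t}.\tag{2}
$$

**Convergence of the tilted fits.** Since $E_ze_z=0$,

$$
\sum_z\lambda_zE_z\ell_z=\tfrac12d^2-\mathrm{Cov}\big(\lambda_1\eta_1+\lambda_0\eta_0-h^*,\ h-h^*\big).
$$

The function $h^*$ minimizes $\mathrm{Var}(\lambda_1\eta_1+\lambda_0\eta_0-h)$ over $\mathcal H$, because this differs from its defining criterion by a constant. Under correct specification the covariance is therefore zero. Under convexity it is nonpositive, by differentiating along the segment from $h^*$ to $h$. In both cases,

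$$
\sum_z\lambda_zE_z\ell_z\ge\tfrac12d^2.\tag{3}
$$

Let $U$ be the supremum of $|\mathbb P_{zj}f-E_zf|$ over the four cells, all $(a,h)$ and $f\in\{\ell_z,g_z^2,u,u^2\}$. The functions $g_z$ and $u$ have the form $h-h^*$ plus a bounded constant. Each $f$ is a Lipschitz function of one of them on its bounded range, and vanishes at zero. Every cell has at least $\kappa n/3$ patients. For a fixed class, $m\mathfrak R_m$ is nondecreasing in $m$ by Jensen's inequality. Symmetrization and contraction thus give

$$
EU\le K(\mathfrak R_n+n^{-1/2}).
$$

Fix $|\gamma|\le t$, and use hats for values at the minimizer defining $N(\gamma)$. The choice $(a^*,h^*)$ shows that $N(\gamma)\le0$. Together with (3) and $|G_k(u)|\le2U$, this gives

$$
\tfrac12\hat d^2\le(1+2t)U+\mathrm{pen}(h^*).
$$

Consequently,

$$
E(\hat d^2+U)\le Kr_n,\qquad \sum_z\lambda_z\mathbb P_{zl}\hat g_z^2\le\hat d^2+U,\qquad \mathbb P_{zk}\hat u^2\le\hat d^2+U.\tag{4}
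$$

**Variance of the minimum.** Apart from the penalty, the objective of $N(\gamma)$ is a sum $\sum_if_i(a,h)$ with one term per patient. These terms are

$$
f_i=\lambda_z\ell_z(X_i,Y_i)/n_{zl}\quad(i\in I_{zl}),\qquad f_i=(2z-1)\gamma\,u(X_i)/n_{zk}\quad(i\in I_{zk}).
$$

Replace observation $i$ by an independent copy, with term $f_i'$. The original minimizer remains feasible, so

$$
N^{(i)}(\gamma)-N(\gamma)\le f_i'(\hat a,\hat h)-f_i(\hat a,\hat h).
$$

The copy is independent of $(\hat a,\hat h)$. The Efron–Stein inequality therefore yields

$$
\mathrm{Var}\{N(\gamma)\}\le\sum_z\frac{32\lambda_z^2}{n_{zl}}E\big(\mathbb P_{zl}\hat g_z^2+P\hat g_z^2\big)+\sum_z\frac{2t^2}{n_{zk}}E\big(\mathbb P_{zk}\hat u^2+P\hat u^2\big).
$$

By (4) and $t\ge6$, this is at most $Kt^2r_n/n$. By (2), $\mathrm{Var}(R_k)\le Kr_n/n$.

**Removing the mean.** Let $\mathcal F_k$ be generated by the data in fold $l$ and the symmetric functions of the covariates in fold $k$. These covariates are i.i.d., so $E(D_k\mid\mathcal F_k)=\bar D_k$ and $E\{G_k(h^*)\mid\mathcal F_k\}=0$. Hence

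$$
D_k-\bar D_k-G_k(h^*)=R_k-E(R_k\mid\mathcal F_k),
$$

whose second moment is at most $\mathrm{Var}(R_k)$. The two cells of an arm differ in size by at most one, so

$$
\big|\tfrac12\{G_1(h^*)+G_2(h^*)\}-G(h^*)\big|\le1/n_1+1/n_0 .
$$

This proves (1).

**Inference.** For $\lambda=n_0/n$, the criterion defining $h^*$ is $(n_1n_0/n)v_n(h)$. Thus $\bar Y_1-\bar Y_0-G(h^*)$ has mean $\theta$ and variance $v_n$. It is a difference of two independent means of bounded variables, so it is asymptotically normal by Lyapunov's theorem. By (1), $\hat\theta$ differs from it by $o(n^{-1/2})$ in $L_2$.

For the variance estimator, the triangle inequality and (4) with $\gamma=0$ give

$$
\{S_{zk}(\hat h_k)^{1/2}-S_{zk}(h^*)^{1/2}\}^2\le\mathbb P_{zk}\hat u^2=o_p(1).
$$

Chebyshev's inequality gives $S_{zk}(h^*)=\mathrm{Var}_z\{Y-h^*(X)\}+o_p(1)$. Hence $n(\hat v-v_n)=o_p(1)$, and the three limits follow. ∎

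### A.4 Theorem 3.3: Necessity of vanishing complexity

Clearly (iii) implies (i). If (ii) holds, take $\varepsilon_n=\min\{1,(\mathfrak R_n+n^{-1/2})^{1/2}\}$, so that $r_n\to0$. On $\mathcal P_n$, convexity gives $v_n=v_n^{\mathrm{eff}}=O(1/n)$. Bound (1) then gives (iii).

Suppose (ii) fails, so that $\mathfrak R_n>\delta>0$ along a subsequence. Choose points $x_i$ that witness this, and apply Elton's theorem to the vectors $(h(x_i))_{h\in\mathcal H_n}$ in $\ell^\infty(\mathcal H_n)$. We obtain a set $J$ with $|J|\ge cn$ such that

$$
\{(h(x_i))_{i\in J}:h\in\mathcal H_n\}
$$

has support function at least $c\|\cdot\|_1$. This set is compact and convex, so it contains the cube $[-c,c]^J$. In particular the points are distinct. Relabel them $x_0,x_1,\dots,x_N$, where $N\ge cn-1$.

Fix $q\in(0,1)$. Let $X$ equal $x_0$ with probability $1-q$ and each other $x_j$ with probability $q/N$. Put $Y(0)=0$. Put $Y(1)=0$ at $x_0$ and $Y(1)=c\xi_j$ at $x_j$, where $\xi_j=\pm1$. For every $\xi$, this population belongs to $\mathcal P_n$ and has

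$$
\theta=cq\bar\xi,\qquad nv_n^{\mathrm{eff}}=\mathrm{Var}\{Y(1)\}\le c^2q .
$$

Draw $b$ from a smooth prior on $[-n^{-1/4},n^{-1/4}]$ that vanishes at the endpoints and has information $O(n^{1/2})$. Given $b$, draw the $\xi_j$ independently with mean $b$. The law of the covariates does not involve $b$, and the outcomes reveal on average at most $n_1q$ of the signs. The Fisher information for $b$ is therefore at most $n_1q/(1-b^2)$.

By the van Trees inequality, every estimator $T$ has

$$
E(T-cqb)^2\ge\{1-o(1)\}\,c^2q/n_1 .
$$

Also $E(\theta-cqb)^2\le c^2q^2/N$. Since $n_1\le(1-\kappa)n$, the triangle inequality gives

$$
\{nE(T-\theta)^2\}^{1/2}\ge c\sqrt q\,\big\{(1-\kappa)^{-1/2}-\sqrt{q/c}\big\}-o(1).
$$

For small fixed $q$, the factor in braces exceeds one. The worst-case risk over $\xi$ is at least this Bayes risk, so (i) fails. ∎

### A.5 Theorem 4.1: Black-box learners

**The family.** Let $X$ be uniform on $\{1,\dots,n^3\}$. For a binary function $f$ on this set, put $Y(1)=f(X)$ and $Y(0)=0$. The learner $\mathcal A_f$ returns $f$ if all labels in its training list agree with $f$ and each of the two labels occurs at $m/3$ or more distinct points. Otherwise it returns the zero function.

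Let $\mathcal M_n$ contain these pairs for all $f$ whose mean is within $n^{-1/4}$ of $1/2$. The hypothesis forces $m\to\infty$, and $n$ sampled covariates are distinct with probability $1-O(1/n)$. This gives (a). Part (b) holds because $\mathrm{Var}\{f(X)\}\to1/4$.

**A prior.** Fix $b\in\mathbb R$, put $q=1/2+b/\sqrt{n_1}$, and draw the values $f(x)$ independently from Bernoulli$(q)$. With probability tending to one, the pair belongs to $\mathcal M_n$. Moreover, $\theta=q+O_p(n^{-3/2})$.

Condition on the assignments, the seed and the covariates, which we may take to be distinct. The vector $y$ of treated outcomes is then i.i.d. Bernoulli$(q)$. Write $T_f(y)$ for the wrapper's output with $\mathcal A_f$. Write $T_0(y)$ for its output with the learner that always returns zero.

**A small perturbation disables the learner.** By hypothesis, we can choose $\rho$ with $\rho\sqrt n\to0$ and $\rho m/\log(2Q)\to\infty$. Obtain $y^-$ from $y$ by changing each 1 to 0 independently with probability $\rho$. Obtain $y^+$ by changing each 0 to 1 in the same way. Then $y^-\le y\le y^+$.

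Given $y^-$, the run with the zero learner submits a fixed sequence of at most $Q$ lists. The values $f(x)$ remain conditionally independent. The conditional probability that $f(x)=1$ is

- $1$ at a treated patient with perturbed outcome 1;
- $q\rho/(1-q+q\rho)$ at a treated patient with perturbed outcome 0;
- $q$ at every other point.

For large $n$, each of these is at least $\rho/3$. A list receives a nonzero answer from $\mathcal A_f$ only if it correctly assigns the label 0 to at least $m/3$ distinct points. For each fixed list, this has conditional probability at most $e^{-\rho m/9}$.

If none of the lists receives a nonzero answer, the two runs coincide, by induction over the calls. Hence

$$
P\{T_f(y^-)\ne T_0(y^-)\}\le Qe^{-\rho m/9}\to0 .
$$

Exchanging the roles of the labels gives the same bound for $y^+$.

**Using monotonicity.** With probability tending to one, both $T_f(y)$ and $T_0(y)$ therefore lie in $[T_0(y^-),T_0(y^+)]$.

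The vectors $y^-$ and $y^+$ are i.i.d. Bernoulli with means that differ by $\rho$ and tend to $1/2$. Their laws are at total variation distance $O(\rho\sqrt n)=o(1)$. Put $\Psi(x)=\arctan\{\sqrt{n_1}(x-q)\}$. The variable $\Psi\{T_0(y^+)\}-\Psi\{T_0(y^-)\}$ is nonnegative and has mean $o(1)$. These bounds are uniform in the conditioning variables, so

$$
\Psi\{T_f(y)\}-\Psi\{T_0(y)\}=o_p(1).
$$

For fixed $A$, $\min(x^2,A)$ is a bounded, uniformly continuous function of $\arctan x$. Since also $\sqrt{n_1}(\theta-q)=o_p(1)$,

$$
E\min\{n_1(T_f(y)-\theta)^2,A\}=E\min\{n_1(T_0(y)-q)^2,A\}+o(1).
$$

For each $b$, the left side is at most $\sup_{\mathcal M_n}n_1E(T-\theta)^2+o(1)$. On the right, $T_0(y)$ is a randomized estimator of $q$ from $n_1$ Bernoulli observations, whose auxiliary randomness does not depend on $b$. Apply the local asymptotic minimax theorem and let $A\to\infty$. ∎

### A.6 Theorem 5.1: The one-sided test

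*(a)* We repeat the argument of Caughey et al. (2023). Condition on covariates and potential outcomes, and let $Y(w)$ be the outcome vector under assignment and split $w$. The hypothesis gives $Y_i(1)\le Y_i\le Y_i(0)$. By Theorem 3.1(a), $T(w,Y)\ge T\{w,Y(w)\}$ for every $w$. Hence

$$
\hat p\ge P\big[T\{W',Y(W')\}\ge T\{W,Y(W)\}\mid W\big].
$$

The right side is the upper tail probability of a random variable, evaluated at its own realization. It is at most $\alpha$ with probability at most $\alpha$.

*(b)* The observed pairs $(X_i,Y_i)$ are i.i.d. from the equal mixture of the two arms. Together with the new assignments $Z_i'$, they form a 1:1 trial in which both potential outcomes equal $Y_i$.

Let $h^\circ$ minimize the pooled variance of $Y-h(X)$ over $\mathcal H$, and let $e_i$ be $Y_i-h^\circ(X_i)$ minus its expectation. Both new arms contain at least $n/3$ patients with probability tending to one. Applying (1) to this trial gives

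$$
\sqrt n\,T(W',Y)=\frac2{\sqrt n}\sum_i(2Z_i'-1)e_i+o_p(1).
$$

By Markov's inequality, the remainder is also negligible conditionally on the data, in probability.

For every $h$, the law of total variance gives

$$
4\,\mathrm{Var}\{Y-h(X)\}=2\sum_z\mathrm{Var}_z\{Y-h(X)\}+\theta^2 .
$$

The leading term thus has conditional variance $\sigma^2+\theta^2+o_p(1)$. The $e_i$ are bounded, so the Berry–Esseen theorem gives a normal approximation to the conditional distribution function, uniformly in its argument. This proves the expansion of $\hat p$.

Finally, $nv_n=\sigma^2+o_p(1)$ because $n_z/n\to1/2$ in probability. Theorem 3.2 then gives $\sqrt n(\hat\theta-\theta)/\sigma\to N(0,1)$ in distribution. The statements on level and power follow. ∎

## References

Aronow, P. M. and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference* 1.

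Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Boucheron, S. and Massart, P. (2011). A high-dimensional Wilks phenomenon. *Probability Theory and Related Fields* 150.

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. *Journal of the Royal Statistical Society B* 85.

Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika* 110.

Elton, J. (1983). Sign-embeddings of $\ell_1^n$. *Transactions of the American Mathematical Society* 279.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gruber, S. and van der Laan, M. J. (2010). A targeted maximum likelihood estimator of a causal effect on a bounded continuous outcome. *International Journal of Biostatistics* 6.

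Gu, Y., Liu, L. and Ma, W. (2025). Assumption-lean covariate adjustment under covariate adaptive randomization when $p=o(n)$. arXiv:2512.20046.

Gupta, V. and Huang, M. (2024). Decision-focused learning with directional gradients. *NeurIPS*. arXiv:2402.03256.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20.

Ito, S., Yabe, A. and Fujimaki, R. (2018). Unbiased objective estimation in predictive optimization. *ICML*.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Annals of Applied Statistics* 7.

Linder, E., Raskhodnikova, S., Smith, A. and Steinke, T. (2025). Privately evaluating untrusted black-box functions. *STOC*.

Lou, Z., Shao, J., Qian, Y., Wang, T., Yi, Y., Du, Y. and Ye, T. (2026). Shape-preserving covariate adjustment via empirical likelihood in randomized experiment. arXiv:2608.19423.

Lu, X., Shi, L., Liu, H. and Ding, P. (2025). Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. Preprint.

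Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Inventiones Mathematicae* 152.

Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science* 22.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. Springer.

Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization. *International Journal of Biostatistics* 4.

Tsiatis, A. A., Davidian, M., Zhang, M. and Lu, X. (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials. *Statistics in Medicine* 27.

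van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Van Lancker, K., Díaz, I. and Vansteelandt, S. (2024). Automated, efficient and model-free inference for randomized clinical trials via data-driven covariate adjustment. arXiv:2404.11150.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. *Proceedings of the National Academy of Sciences* 113.
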